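\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{array}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bs}{{\bf s}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bG}{{\bf G}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\head}[1]{\par\vspace{0.3cm}\begin{center}\bf #1\end{center}\nopagebreak}
\newcommand{\subhead}[1]{\par\vspace{0.2cm}\noindent{\bf #1}\par\nopagebreak}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Conditional Uncorrelation and the Cost of Exhaustive\\[1mm]
Subset Selection in Sparse Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}

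Best subset selection asks, for each of $m$ responsors, which $k$ of $n$ predictors give the smallest least squares error. Exhaustive search examines $\binom nk$ subsets per responsor. The main evidence that this is unavoidable rested on hypotheses that were refuted in 2026. We give a new reduction, from problems that the refuting algorithms do not reach. If subset selection takes time $\binom nk^{1-\varepsilon}$, then CNF formulas with $N$ variables and $N^{2-\delta}$ clauses of arbitrary width can be decided in time $O(2^{(1-\varepsilon')N})$, for all $\delta>0$ and $\varepsilon'<\varepsilon$. The same follows for sparse 0-1 integer programs. No algorithm with a constant saving in the exponent is known for either problem. The reduction covers $k=n/2$, polynomial $k$ and polylogarithmic $k$, and it tolerates any approximation factor $2^{{\rm poly}(n)}$. A constant saving still follows if many responsors share a preprocessing that is polynomial in $\binom nk$. In the two sparser ranges, exact selection is just as hard for nearly uncorrelated predictors. On the other hand, for polylogarithmic $k$, approximation and good conditioning together do allow a constant saving.

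\vspace{0.2cm}
{\bf Key words}: sparse regression, subset selection, conditional uncorrelation, exhaustive search, fine-grained complexity.

\head{1. \quad INTRODUCTION}

The method of least squares is more than two centuries old, and computers have been used to choose the best subset of predictors since the 1960s \cite{BKM}. The leaps-and-bounds procedure followed in 1974 \cite{FW}, and subset selection was later proved NP-hard \cite{Nat}. However, NP-hardness does not tell us whether a method must spend about as much time as there are subsets, or only, say, the square root of that.

Let $\bx_1,\dots,\bx_n$ be predictors and $\by_1,\dots,\by_m$ responsors, all with $d$ rational entries. We center the vectors, which removes the offset from the regression. For a responsor $\by$ and a set $S$ of $k$ predictors, put
\begin{equation}\label{eq:omega}
\dist(\by,S)=\min_{\beta}\Big\|\by-\sum_{v\in S}\beta_v\bx_v\Big\|_2,
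\qquad
\omega^2(\by\,|\,S)=\frac{\dist(\by,S)^2}{\|\by\|_2^2}.
\end{equation}
A best subset is one that minimizes $\omega^2(\by\,|\,S)$. Wang, Liu, Zhang, Zheng and Wang \cite{WLZ} call $\omega$ the conditional uncorrelation. They write its square as a ratio of two correlation determinants, and so lower the cost of one candidate subset to about $\frac16k^3+\frac12mk^2$ operations. Their total cost keeps the factor $\binom nk$. The larger question, posed explicitly by Gupte and Vaikuntanathan \cite{GV}, is whether the exponent of this factor can be multiplied by a constant $1-\varepsilon<1$.

Earlier evidence on this question is of two kinds. Har-Peled, Indyk and Mahabadi \cite{HIM} gave a reduction from $k$-SUM, which reaches only $n^{k/2}$. They also invoked the affine degeneracy conjecture, which assumes the hardness of what is essentially a special case of subset selection. Gupte and Vaikuntanathan \cite{GV} reached the full exponent $k$ from minimum-weight $k$-clique and from the closest vector problem with 0-1 coefficients. For some other norms they used the Strong Exponential Time Hypothesis.

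The evidence of the second kind no longer excludes a constant saving. Alman and Vassilevska Williams \cite{AVW} refuted the weighted clique hypotheses (see also \cite{Rect}). The 0-1 closest vector problem is a minimum-weight triangle problem by the method of \cite{Wil05}, so it is sped up as well. The Exponential Time Hypothesis (ETH) is also false \cite{OAI,Ant,Gas}. It is therefore natural to hope that exhaustive subset selection can now be beaten too.

The new satisfiability algorithms have a clear limit. They apply to constraint systems of nearly linear total length, and, through sparsification, to CNF formulas of bounded clause width. Sparsification fails for unbounded width \cite{SS}. For CNF formulas of polynomial size, the known algorithms still take time $2^{N-o(N)}$ \cite{Sch}; see \cite[Section 1.1.4]{WPHP} for the position after the refutation of ETH. To our knowledge, this is so already for $N^{1.9}$ clauses.

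In this paper we prove that exhaustive subset selection cannot be beaten by a constant in the exponent unless this limit is passed. The obstacle to such a reduction is that the squared error is only quadratic, while a clause couples many variables. We let the regression coefficients carry out the multiplications. Section 2 compresses a sum of many products into a few short integers, each a sum over walks. Section 3 builds predictors whose least squares fit tests the values of these integers. Section 4 derives the running time consequences (Theorems 1 and 2), and shows that one hard case cannot be made easier in two ways at once (Theorem 3).

Several ingredients are known. Packing many tests into one integer by Chinese remaindering, and then enumerating its value, was used for geometric pair problems by Williams \cite{Wil18} and developed in \cite{Chen,SXY}. Computing sums over paths by linear algebra goes back to Valiant \cite{Val}. Selecting one predictor from each block is used in \cite{HIM,GV}, and reading a subset sum from a Vandermonde matrix in \cite{Kha,Eri}. Our contribution is to combine them so that a nearly quadratic number of wide constraints costs only a factor $2^{o(N)}$ in the size of the search.

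\head{2. \quad SUMS OF PRODUCTS AND WALK SUMS}

Logarithms are binary, and $N$ is assumed large. A \emph{sum of products} is a function
\begin{equation}\label{eq:P}
P(z)=\sum_{j=1}^{M}c_j\prod_{i\in T_j}\phi_{ji}(z_i),\qquad z\in\{0,1\}^N,
\end{equation}
where $c_j$, $\phi_{ji}(0)$ and $\phi_{ji}(1)$ are given integers. Let $w,B\ge1$ be integers such that, for every $j$,
\[
|T_j|\le w,\qquad
\max(1,|c_j|)\prod_{i\in T_j}\max\big(1,|\phi_{ji}(0)|,|\phi_{ji}(1)|\big)\le 2^B .
\]
We call $P$ \emph{$\delta$-subquadratic} if
\begin{equation}\label{eq:subq}
\max(M,N)\,w^4B\le N^{2-\delta}.
\end{equation}
To \emph{solve} $P$ means to list all the values that it takes. The first lemma shows what such sums can express.

\stmt{Lemma 1.} Fix $0<\delta<1$. Each of the following problems reduces, in time $2^{o(N)}$, to solving $2^{o(N)}$ sums of products in $N$ variables that are $(\delta/3)$-subquadratic.
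\begin{itemize}
\item[(i)] Satisfiability of a CNF formula with $N$ variables and at most $N^{2-\delta}$ clauses of any width.
\item[(ii)] Minimizing over $\{0,1\}^N$ the number of violated inequalities among at most $N^{2-\delta}$ linear inequalities. Here each inequality has at most $N^{\delta/20}$ variables, with integer coefficients of absolute value at most $N^{\delta/20}$.
\end{itemize}

\begin{proof}
(i) We use Schuler's branching \cite{Sch} with $w=\lceil\log^2N\rceil$. Let the formula have $M$ clauses. While some clause has more than $w$ literals, either cut it down to its first $w$ literals, or set these literals to false. The formula is satisfiable exactly when one of the two branches is. Along a path, the first choice occurs at most $M$ times and the second at most $N/w$ times. Hence there are at most $(M+N+1)^{N/w}=2^{o(N)}$ leaves. At a leaf, the number of violated clauses has the form (\ref{eq:P}) with $B=1$, and we ask whether it takes the value $0$.

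(ii) Let $w=\lfloor N^{\delta/20}\rfloor$ and $R=w^2+1$. After adding a constant, the left side of an inequality is $\sigma=\sum_i\sigma_i(z_i)$, with at most $w$ summands taking values in $\{0,\dots,w\}$. Thus $0\le\sigma<R$. The Vandermonde matrix $(g^\sigma)$, where $1\le g\le R$ and $0\le\sigma<R$, has a determinant $D\ne0$. By Cramer's rule there are integers $c_g$ of $O(R^2\log R)$ bits such that $\sum_gc_gg^\sigma$ is $|D|$ when the inequality is violated and $0$ otherwise. Each $g^\sigma=\prod_ig^{\sigma_i(z_i)}$ is a product. Summing over the inequalities gives (\ref{eq:P}) with $M\le RN^{2-\delta}$ and $B=O(R^2\log R)$. The left side of (\ref{eq:subq}) is then $O(N^{2-\delta}w^{10}\log N)\le N^{2-\delta/3}$.
\end{proof}

We now select $h$ disjoint \emph{blocks} of $b$ variables each, and call the other variables \emph{outer}. Block $a$, with variables $z_{a,1},\dots,z_{a,b}$, is summarized by one integer
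\begin{equation}\label{eq:zeta}
\zeta_a(z)=\kappa_{a,0}+\sum_{e=1}^{b}\kappa_{a,e}\,z_{a,e}.
\end{equation}
Let $\bZ={\rm diag}(\zeta_1(z),\dots,\zeta_h(z))$. For an $h\times h$ matrix $\bW$ and vectors $\bs,\br$, define the \emph{walk sums}
\begin{equation}\label{eq:walk}
F_\ell(z)=\bs^T\bZ(\bW\bZ)^{\ell-1}\br
=\sum_{a_1,\dots,a_\ell}s_{a_1}\zeta_{a_1}W_{a_1a_2}\zeta_{a_2}\cdots W_{a_{\ell-1}a_\ell}\zeta_{a_\ell}r_{a_\ell}.
\end{equation}
The next lemma says that $w$ walk sums, with $o(N)$ bits in all, can determine $P$.

\stmt{Lemma 2.} Fix $\delta,\alpha\in(0,1)$, and let $P$ be $\delta$-subquadratic. Let $b$ be even with $2\le b\le N^{\delta/2}$, and let $h=\lfloor\alpha N/b\rfloor$. In polynomial time we can find the blocks, an integer $\Pi$, and integers
\[
W_{aa'},\ r_a,\ \kappa_{a,0}\in[1,\Pi],\qquad
\kappa_{a,e}\in\big((e-1)\Pi,\ e\Pi\big]\quad(1\le e\le b),
\]
with the following properties. Put
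\begin{equation}\label{eq:YH}
Y=(h2^b)^4\,\Pi,\qquad H=2hb^2\Pi^2Y.
\end{equation}
Then $H^{w^2}=2^{o(N)}$. Moreover, for each assignment of the outer variables we can compute in polynomial time integers $s_a\in(Y,Y+\Pi]$ such that, for every $z$ extending this assignment,
\begin{itemize}
\item[(i)] $1\le F_\ell(z)\le H^\ell$ for all $\ell\ge1$;
\item[(ii)] $P(z)$ can be computed in polynomial time from the outer assignment and the integer $F_1(z)+\dots+F_w(z)$.
\end{itemize}

\begin{proof}
By adding zero terms we may assume $M\ge N$. Let
\[
\Delta=\Big\lceil\frac{2Mw}{(1-\alpha)N}\Big\rceil,\qquad
J=wb\Delta=O\Big(\frac{bw^2M}{N}\Big)=O(N^{1-\delta/2}).
\]
At most $(1-\alpha)N/2$ variables occur in more than $\Delta$ terms, and we make them outer. From the others we fill the blocks greedily, never placing two variables of one term in the same block. At any step, fewer than $\alpha N$ variables have been used, and at most $J=o(N)$ share a term with a member of the current block. So the process does not get stuck.

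Fix an outer assignment. The terms that meet no block add up to a known constant $c_0$. In every other term we absorb the outer factors into the coefficient, which becomes $c_j'$. Say that two terms conflict if they meet a common block. A term meets at most $w$ blocks, and a block meets at most $b\Delta$ terms, so each term conflicts with fewer than $J$ others. Color the terms greedily with $J$ colors so that conflicting terms get different colors. This coloring does not depend on the outer assignment. If $P_g$ is the sum of the terms of color $g$, then
\[
P=c_0+P_1+\dots+P_J,\qquad |P_g|\le M2^B .
\]
Let $q_g$ be the least power of the $g$th prime that exceeds $2M2^B$, and let $\Pi=q_1\cdots q_J$.

We specify all the numbers modulo each $q_g$. Suppose that term $j$ has color $g$ and meets the blocks $a_1<\dots<a_\ell$. We require
\[
s_{a_1}\equiv c_j',\qquad
W_{a_1a_2}\equiv\dots\equiv W_{a_{\ell-1}a_\ell}\equiv1,\qquad
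r_{a_\ell}\equiv1 .
\]
If its variable in block $a$ is $z_i=z_{a,e}$, we also require $\kappa_{a,0}\equiv\phi_{ji}(0)$ and $\kappa_{a,e}\equiv\phi_{ji}(1)-\phi_{ji}(0)$. All residues not yet specified are $0$. These requirements are consistent, because terms of one color meet disjoint sets of blocks. The Chinese remainder theorem gives integers in the stated intervals, and only $\bs$ depends on the outer assignment.

Modulo $q_g$, the matrix $\bW$ is the adjacency matrix of disjoint directed paths, one for each term of color $g$. The vector $\bs$ is supported on their first vertices, and $\br$ on their last vertices. Hence only the complete paths contribute to (\ref{eq:walk}), and each contributes its term. Therefore
\[
F_1(z)+\dots+F_w(z)\equiv P_g(z)\pmod{q_g}.
\]
Since $q_g>2|P_g(z)|$, this determines every $P_g(z)$, which proves (ii).

All the numbers are positive, $\zeta_a\le b^2\Pi$, and $s_a\le2Y$. Thus $1\le F_\ell\le2Y(hb^2\Pi^2)^\ell\le H^\ell$, which is (i). Finally $\log H=O(J(B+\log N))$, so by (\ref{eq:subq})
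\[
w^2\log H=O\Big(\frac{bw^4MB\log N}{N}\Big)=O(N^{1-\delta/2}\log N)=o(N).\qedhere
\]
\end{proof}

Let $\mathcal V$ be the set of integer tuples $V=(V_1,\dots,V_w)$ with $1\le V_\ell\le H^\ell$. Then $|\mathcal V|=2^{o(N)}$. We say that $z$ \emph{attains} $V$ if $F_\ell(z)=V_\ell$ for all $\ell\le w$. By Lemma 2, to solve $P$ it is enough to find out, for each outer assignment, which tuples are attained.

\head{3. \quad TESTING WALK SUMS BY SUBSET SELECTION}

In this section we turn the question whether $V$ is attained into one regression problem. We do not center the vectors during the construction. At the end, each vector $\bx$ is replaced by $(\bx,-\bx)$. This makes all means zero and leaves the ratio in (\ref{eq:omega}) unchanged.

\subhead{3.1 Method}

Each block $a$ receives $n_0$ predictors, of which $k_0$ are meant to be selected. Thus $n=hn_0$ and $k=hk_0$. Each predictor $v$ carries an integer $t_v$, and the block carries an integer $t^0_a$. Every $k_0$-subset $S_a$ of the block encodes an assignment of its variables, in such a way that
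\begin{equation}\label{eq:code}
\zeta_a=t_a^0+\sum_{v\in S_a}t_v .
\end{equation}
We use two codings.

\emph{Sparse coding.} Take $n_0=2^b$ and $k_0=1$. There is one predictor $v$ for each assignment of the block, $t_v$ is the value of $\zeta_a$ on that assignment, and $t^0_a=0$.

\emph{Balanced coding.} Take $n_0=b$ and $k_0=b/2$, and choose a prefix length $e_a\in\{0,\dots,b\}$. A subset of $\{1,\dots,b\}$ encodes its indicator vector with the first $e_a$ bits complemented. Eq.~(\ref{eq:code}) holds with $t_v=-\kappa_{a,v}$ for $v\le e_a$, $t_v=\kappa_{a,v}$ for $v>e_a$, and $t_a^0=\kappa_{a,0}+\dots+\kappa_{a,e_a}$. The numbers $t_v$ within a block are distinct. As Knuth observed \cite{Knu}, every assignment is encoded for some $e_a$: complementing one bit after another moves the weight in unit steps from some $x$ to $b-x$, so it passes through $b/2$. We shall try all $(b+1)^h$ choices of prefix lengths.

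If $b\to\infty$, then $(b+1)^h=2^{o(N)}$, and in both codings
\begin{equation}\label{eq:count}
\binom nk\le 2^{hb+2h}\le2^{\alpha N+o(N)} .
\end{equation}

Let $L\ge1$ be an accuracy parameter, and put
\[
K=4(2H)^{w+k_0+1},\qquad \tau=2^{-L}K^{-3}.
\]
Each block $a$ has $k_0-1$ moment coordinates $[a,i]$, $0\le i\le k_0-2$, a flow coordinate $[a,{\rm f}]$ and a guard coordinate $[a,{\rm g}]$. There is one more coordinate $[*]$. For a predictor $v$ in block $a$, let
\[
p_v=t_v^{k_0-1},\qquad o_v=(t_v+t^0_a)\,t_v^{k_0-1}.
\]
This predictor and the responsor are defined by
\begin{equation}\label{eq:inst}
\begin{array}{ll}
\bx_v[a,i]=t_v^{\,i}, & \by[a',i]=0,\\[1mm]
\bx_v[a',{\rm f}]={\bf 1}_{a'=a}\,p_v-\tau W_{aa'}o_v,\qquad & \by[a',{\rm f}]=s_{a'},\\[1mm]
\bx_v[a,{\rm g}]=\tau^wp_v, & \by[a',{\rm g}]=\tau^ws_{a'},\\[1mm]
\bx_v[*]=\tau r_ao_v, & \by[*]=\sum_{\ell=1}^wV_\ell\tau^\ell,
\end{array}
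\end{equation}
where $a'$ runs over all blocks. The vector $\bx_v$ is zero in the moment and guard coordinates of the other blocks. After doubling, the number of observations is $d=2(k+h+1)\le4k+2$. Multiplying by $\tau^{-w}$ gives integers with ${\rm poly}(N,L)$ bits. The predictors depend neither on the outer assignment nor on $V$.

\stmt{Lemma 3.} Let $S$ be any set of $k$ predictors. If $S$ has $k_0$ predictors in every block and the encoded assignment attains $V$, then
\[
\dist(\by,S)\le K\tau^{w+1}.
\]
In all other cases, $\dist(\by,S)\ge\tau^w/K$.

\begin{proof}
By Lemma 2, the numbers $|t_v|$, $\zeta_a$, $\|\bs\|$, $\|\br\|$ and the operator norms $\|\bW\bZ\|$, $\|\bZ\bW\|$ are all at most $H$. We get lower bounds from the following fact: if a linear functional $\Lambda$ vanishes on the selected predictors, then $\dist(\by,S)\ge|\Lambda(\by)|/\|\Lambda\|$. Let $S_a$ be the part of $S$ in block $a$.

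First suppose that $|S_a|<k_0$ for some $a$. Let
\[
\pi(t)=t^{k_0-1-|S_a|}\prod_{v\in S_a}(t-t_v)=t^{k_0-1}+\sum_{i\le k_0-2}\pi_it^i,
\]
and let $\Lambda(\bx)=\tau^{-w}\bx[a,{\rm g}]+\sum_i\pi_i\bx[a,i]$. For $v\in S_a$ we have $\Lambda(\bx_v)=\pi(t_v)=0$, and $\Lambda$ also vanishes on the predictors of the other blocks. Since $\Lambda(\by)=s_a\ge1$ and $\|\Lambda\|\le\tau^{-w}(2H)^{k_0}$, the distance is at least $\tau^w/K$.

Otherwise $|S_a|=k_0$ for every $a$, because $|S|=hk_0$. Let $z$ be the encoded assignment. Write
\[
\prod_{v\in S_a}(t-t_v)=t^{k_0}-\Big(\sum_{v\in S_a}t_v\Big)t^{k_0-1}-\sum_{i\le k_0-2}\pi_{a,i}t^i .
\]
Substituting $t=t_v$ and using (\ref{eq:code}), we obtain
\begin{equation}\label{eq:out}
o_v=\zeta_ap_v+\sum_{i\le k_0-2}\pi_{a,i}t_v^{\,i}\qquad(v\in S_a).
\end{equation}
As $\tau H\le\frac12$, we may define
\[
\nu=\tau(\bI-\tau\bW\bZ)^{-1}\br,\qquad
\bu^T=\bs^T(\bI-\tau\bZ\bW)^{-1}.
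\]
Expanding the inverses as geometric series gives
\begin{equation}\label{eq:F}
\bs^T\bZ\nu=\tau\,\bu^T\bZ\br=\sum_{\ell\ge1}F_\ell(z)\tau^\ell=:F .
\end{equation}

Suppose that $z$ does not attain $V$. Take
\[
\Lambda(\bx)=\bx[*]-\sum_a\nu_a\Big(\zeta_a\bx[a,{\rm f}]+\sum_i\pi_{a,i}\bx[a,i]\Big).
\]
For $v\in S_a$, the identity $\nu_a=\tau r_a+\tau\sum_{a'}W_{aa'}\zeta_{a'}\nu_{a'}$ and Eq.~(\ref{eq:out}) give
\[
\Lambda(\bx_v)=\nu_a\Big(o_v-\zeta_ap_v-\sum_i\pi_{a,i}t_v^{\,i}\Big)=0 .
\]
Moreover $\Lambda(\by)=\by[*]-F$. Since $\|\nu\|\le2\tau H$, we have $\|\Lambda\|\le1+2\tau H(H+(2H)^{k_0})\le2$. Let $\ell\le w$ be the first index with $V_\ell\ne F_\ell(z)$. In the series $\by[*]-F$, the coefficient of $\tau^\ell$ is a nonzero integer, and the coefficient of each $\tau^j$ has absolute value at most $H^j$. Hence
\[
|\by[*]-F|\ge\tau^\ell(1-2\tau H^{w+1})\ge\tau^w/2,
\]
and the distance is at least $\tau^w/4\ge\tau^w/K$.

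Finally, suppose that $z$ attains $V$. The numbers $t_v$, $v\in S_a$, are distinct, so the Vandermonde system
\[
\sum_{v\in S_a}\beta_vt_v^{\,i}=0\quad(0\le i\le k_0-2),\qquad
\sum_{v\in S_a}\beta_vp_v=u_a
\]
has a solution. By (\ref{eq:out}), it satisfies $\sum_{v\in S_a}\beta_vo_v=\zeta_au_a$. Let $\hat\by=\sum_{v\in S}\beta_v\bx_v$. Its moment coordinates vanish, and
\[
\hat\by[a',{\rm f}]=u_{a'}-\tau\sum_au_a\zeta_aW_{aa'}=s_{a'},\qquad
\hat\by[a,{\rm g}]=\tau^wu_a,\qquad \hat\by[*]=F .
\]
Therefore
\[
\|\by-\hat\by\|\le\tau^w\|\bu-\bs\|+\sum_{\ell>w}(\tau H)^\ell
\le2\tau^{w+1}H^2+2\tau^{w+1}H^{w+1}\le K\tau^{w+1}.\qedhere
\]
\end{proof}

According to Lemmas 2 and 3, Algorithm~\ref{alg} lists exactly the values of $P$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A $\delta$-subquadratic sum $P$; parameters $\alpha,b,L$; a coding}
\KwOut{The set of values of $P$}
Compute the blocks, $\bW$, $\br$ and the functions $\zeta_a$ by Lemma 2\;
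\For{each choice of prefix lengths (only one pass in the sparse coding)}{
  Construct the predictors by Eq.~(\ref{eq:inst})\;
  \For{each outer assignment and each $V\in\mathcal V$}{
    Construct the responsor $\by$ by Eq.~(\ref{eq:inst})\;
    \If{$\dist(\by,S)<\tau^w/K$ for some set $S$ of $k$ predictors}{
      Output the value that Lemma 2(ii) computes from $V_1+\dots+V_w$\;
    }
  }
}
\caption{Solving a sum of products by subset selection}\label{alg}
\end{algorithm}

\subhead{3.2 Nearly Uncorrelated Predictors}

The predictors in (\ref{eq:inst}) are strongly collinear. For exact selection, this collinearity can be removed.

\stmt{Lemma 4.} From an instance (\ref{eq:inst}) in the sparse coding, we can construct in polynomial time an integer instance with the same $n$ and $k$ and with two properties. All eigenvalues of its predictor correlation matrix lie in $[1-3/n,1+3/n]$. Each of its best subsets has one predictor in every block, and minimizes the original $\dist(\by,S)$ among all such subsets.

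\begin{proof}
Here $n=h2^b$, so $Y=n^4\Pi$, $H\ge n^4$ and $\tau\le H^{-9}$. A predictor of block $a$ is within distance $3\tau H$ of the unit vector of coordinate $[a,{\rm f}]$. The responsor is within $3\tau H$ of the vector that has $\bs$ in the flow coordinates and zeros elsewhere.

Let $\rho_v=\langle\bx_v,\by\rangle$. Form $\bG$ from the Gram matrix of the predictors by replacing the inner product of any two distinct predictors of one block with $\theta=n^{-2}$. Let $\bG^0$ have ones on the diagonal, $\theta$ for these pairs, and zeros elsewhere. Then
\begin{equation}\label{eq:pert}
|G_{vv'}-G^0_{vv'}|\le7\tau H,\qquad |\rho_v-s_a|\le7\tau H^2\quad(v\text{ in block }a).
\end{equation}
By Gershgorin's theorem, the eigenvalues of $\bG$ are within $2/n$ of $1$. After normalizing the diagonal, they are within $3/n$ of $1$.

For a set $S$ of $k$ predictors, put $\Gamma(S)=\rho_S^T\bG_S^{-1}\rho_S$, and let $k_a=|S_a|$. By (\ref{eq:pert}),
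\[
\Gamma(S)=\sum_a s_a^2\,\frac{k_a}{1+(k_a-1)\theta}+O(k^2H^3\tau),
\]
and the error term is $o(1)$. If every $k_a=1$, the sum is at least $kY^2$. If some $k_a\ge2$, the corresponding fraction is at most $k_a-\theta$, so the sum is at most
\[
Y^2(1+n^{-4})^2(k-n^{-2})\le kY^2-\frac{Y^2}{2n^2}.
\]
Hence every maximizer of $\Gamma$ has one predictor in each block. For such a subset no entry was replaced, so $\Gamma(S)=\|\by\|^2-\dist(\by,S)^2$.

It remains to find vectors with these inner products. Let $\rho'=\rho/(4nH)$. The rational matrix
\[
\begin{bmatrix}\bG&\rho'\\ \rho'^T&1\end{bmatrix}
\]
is diagonally dominant. After clearing denominators, it is therefore a combination of matrices $({\bf e}_i\pm{\bf e}_j)({\bf e}_i\pm{\bf e}_j)^T$ and ${\bf e}_i{\bf e}_i^T$ with nonnegative integer coefficients. By its binary expansion, a coefficient with $t$ bits is a sum of at most $2t$ squares. Using one observation for each square gives integer vectors with the required Gram matrix, and we double them as before. In the new instance, the squared conditional uncorrelation of $S$ is $1-\Gamma(S)/(4nH)^2$.
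\end{proof}

\head{4. \quad TIME COMPLEXITY ANALYSIS}

We consider three ranges of the sparsity parameter:
\begin{itemize}
\item[(I)] $k=n/2$;
\item[(II)] $n^{\gamma_1}\le k\le n^{\gamma_2}$, for some fixed $0<\gamma_1<\gamma_2<1$;
\item[(III)] $k\le(\log n)^A$, for every fixed $A$.
\end{itemize}
The notation $O^*$ hides a polynomial in $n$, $d$ and the bit length of the entries. In range (III) it may also hide a factor $k^{O(k)}$. The selection method may be randomized. In that case the resulting algorithms are randomized too, and we repeat each call $O(N)$ times.

\subhead{4.1 The Case of One Responsor}

\stmt{Theorem 1.} Fix $0<\varepsilon<1$, a polynomial $L=L(n)$, and one of the three ranges. Suppose that one of the following tasks can be done in time $O^*\big(\binom nk^{1-\varepsilon}\big)$ in that range.
\begin{itemize}
\item[(a)] For $d\le4k+2$, find a subset whose $\omega^2$ is at most $2^L$ times the minimum.
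\item[(b)] For $d\le4k+2$, distinguish $\min_S\omega^2(\by\,|\,S)\le2^{-L}$ from $\min_S\omega^2(\by\,|\,S)\ge1-2^{-L}$.
\item[(c)] In range (II) or (III), find a best subset when all eigenvalues of the predictor correlation matrix lie in $[1-3/n,1+3/n]$.
\end{itemize}
Then, for all $0<\delta<1$ and $0<\varepsilon'<\varepsilon$, every $\delta$-subquadratic sum of products can be solved in time $O(2^{(1-\varepsilon')N})$.

\begin{proof}
Choose $\alpha<1$ with $\alpha\varepsilon>\varepsilon'$. We run Algorithm~\ref{alg} with the following parameters.

For range (I), use the balanced coding with $b=2\lceil\log N\rceil$. For range (II), fix $\gamma\in(\gamma_1,\gamma_2)$ and use the sparse coding with $b=2\lceil\frac{1-\gamma}{2\gamma}\log N\rceil$. Then $k=N^{1-o(1)}$ and $n=N^{1/\gamma+o(1)}$. For range (III), use the sparse coding with $b=2\lfloor N^{\delta/2}/2\rfloor$. Then $k\le(\log n)^{3/\delta}$ and $k^{O(k)}=2^{o(N)}$. In every case $b\to\infty$, and each instance has size $2^{o(N)}$ and is constructed in time $2^{o(N)}$.

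We check that each task decides the distance test in Algorithm~\ref{alg}. For (a), we have $2^L(K\tau^{w+1})^2<(\tau^w/K)^2$. By Lemma 3, if any subset passes the test, then the returned subset passes it. For (c), we apply Lemma 4 and evaluate the returned subset in the original instance. Again it passes the test if any subset does.

For (b), choose a rational $\sigma$ within a factor $2$ of $\|\by\|\tau^{-w-1/2}$. Apply to all predictors the linear map that fixes $\by$ and multiplies its orthogonal complement by $\sigma$. Let $\varphi$ be the angle between $\by$ and the span of $S$. Then $\omega^2=\sin^2\varphi$, and the map multiplies $\tan\varphi$ by $\sigma$. In the first case of Lemma 3, the new tangent is at most $4K\sqrt\tau$. In the second case it is at least $1/(2K\sqrt\tau)$. Since $16K^2\tau\le2^{-L}$, these cases give $\omega^2\le2^{-L}$ and $\omega^2\ge1-2^{-L}$, respectively.

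There are $2^{N-hb}=2^{(1-\alpha)N+o(N)}$ outer assignments, and $2^{o(N)}$ choices of $V$ and of the prefix lengths. By (\ref{eq:count}), the total time is at most
\[
2^{(1-\alpha)N+o(N)}\cdot2^{(1-\varepsilon)\alpha N}=2^{(1-\alpha\varepsilon+o(1))N}.\qedhere
\]
\end{proof}

\stmt{Corollary 1.} Under the assumption of Theorem 1, the following hold for all $0<\varepsilon'<\varepsilon$.
\begin{itemize}
\item[(i)] For every $0<\delta<1$, satisfiability of CNF formulas with $N$ variables and $N^{2-\delta}$ clauses of any width can be decided in time $O(2^{(1-\varepsilon')N})$. The 0-1 programs of Lemma 1(ii) can be solved in the same time.
\item[(ii)] Fix $C\ge1$. Consider a random formula with at most $2^wN$ clauses, each consisting of $w\le C\log N$ independent uniform literals. With probability $1-o(1)$, its satisfiability can be decided in time $O(2^{(1-\varepsilon'/(3C))N})$.
\end{itemize}

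\begin{proof}
Part (i) follows from Lemma 1 and Theorem 1, applied with a saving between $\varepsilon'$ and $\varepsilon$. For (ii), leave $N'=\lfloor N/(3C)\rfloor$ variables free and enumerate the others. A fixed assignment of the others fails to satisfy a given clause with probability $((1+N'/N)/2)^w$. So the expected number of remaining clauses is at most $N(1+N'/N)^w\le N^{3/2}$. By the Chernoff bound, more than $6N^{3/2}$ remain with probability at most $2^{-6N^{3/2}}$. A union bound covers all assignments. We then apply (i) with $\delta=1/4$ to each restricted formula.
\end{proof}

Part (ii) removes the subquadratic size restriction for random formulas. It includes formulas of any polynomial size at the satisfiability threshold, where the number of clauses is below $2^wN$.

\subhead{4.2 The Case of Multiple Responsors}

With many responsors, the work that concerns only the predictors can be shared, as it is in \cite{WLZ}. The next theorem shows that sharing does not remove the difficulty, even if the shared work is much larger than one exhaustive search.

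\stmt{Theorem 2.} Fix $0<\varepsilon<1$, $c\ge1$, a polynomial $L$, and one of the three ranges. Suppose that task (a) can be done for $m$ responsors with common predictors in total time
\[
O^*\left(\binom nk^{c}+m\binom nk^{1-\varepsilon}\right).
\]
Then the conclusions of Theorem 1 and Corollary 1 hold for all $0<\varepsilon'<\varepsilon/(c+1)$.

\begin{proof}
Take $\alpha=1/(c+1)$, and choose $b$ and the coding as in Theorem 1. The predictors in (\ref{eq:inst}) do not depend on the outer assignment or on $V$. Hence the whole inner loop of Algorithm~\ref{alg} is one call with $m=2^{(1-\alpha)N+o(N)}$ responsors. The outer loop makes $2^{o(N)}$ such calls. By (\ref{eq:count}), the total time is
\[
2^{o(N)}\big(2^{c\alpha N}+2^{(1-\alpha\varepsilon)N}\big),
\]
and $c\alpha=1-\alpha\le1-\alpha\varepsilon$.
\end{proof}

\subhead{4.3 Discussion}

Theorem 1 permits either approximation or good conditioning. When both are present, exhaustive search can be beaten. This follows from the triangle method of Ne\v{s}et\v{r}il and Poljak \cite{NP} and Williams \cite{Wil05}, once the regression coefficients have been enumerated.

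\stmt{Theorem 3.} Let $0<\lambda,\eta\le1$. Suppose that the correlation matrix of every $k$ predictors has smallest eigenvalue at least $\lambda$. Given the correlation coefficients, a subset whose $\omega^2$ is within $\eta$ of the minimum can be found in time
\[
\Big(\frac{2k}{\lambda\eta}\Big)^{O(k)}n^{2.38\lceil k/3\rceil}.
\]
If $k\to\infty$ and $k/(\lambda\eta)=n^{o(1)}$, this is $O\big(\binom nk^{0.8}\big)$.

\begin{proof}
Normalize all vectors to unit length. The optimal coefficient vector has norm at most $\lambda^{-1/2}$. Round its entries toward zero to multiples of $\sqrt\eta/(2k)$. This moves the fitted vector by at most $\sqrt\eta/2$ within the span, so the squared error grows by at most $\eta/4$.

We enumerate the $(2k/(\lambda\eta))^{O(k)}$ possible rounded vectors $\beta$. For each, we approximately minimize $\|\by-\sum_j\beta_j\bx_{i_j}\|^2$ over all index tuples. Repeated indices do no harm, since a smaller subset can be extended. Split the $k$ positions into three nearly equal groups. The objective is a sum of three terms, each depending on two groups and each of absolute value at most $(1+k/\sqrt\lambda)^2$. Round each term to a grid, with error at most $\eta/8$. There are polynomially many triples of rounded values in $k/(\lambda\eta)$. Finding a tuple with a given triple of values is a triangle problem on $O(n^{\lceil k/3\rceil})$ vertices, which fast matrix multiplication solves in time $O(n^{2.38\lceil k/3\rceil})$ \cite{CW}. The tuple with the smallest rounded objective is within $\eta/4+6\eta/8=\eta$ of the optimum. The last statement follows from $\binom nk\ge(n/k)^k$.
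\end{proof}

Table~\ref{tab} collects the results for a range in which Theorems 1 and 3 both apply.

\begin{table}[ht]
\centering
\caption{Subset selection for growing polylogarithmic $k$. ``Hard'' means that time $O^*\big(\binom nk^{1-\varepsilon}\big)$ would give the algorithms of Corollary 1.}\label{tab}
\vspace{2mm}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Predictors & Exact selection & Constant additive error in $\omega^2$\\
\hline
Arbitrary & hard, Theorem 1(a) & hard, Theorem 1(b)\\
Well conditioned & hard, Theorem 1(c) & time $\binom nk^{0.8}$, Theorem 3\\
\hline
\end{tabular}
\end{table}

The results have three limits. First, Theorems 1 and 2 are reductions. They give lower bounds only under the hypothesis that subquadratic sums of products admit no constant saving in the exponent. Hardness of either problem in Lemma 1 suffices for this. We have not derived it from the hardness of CNF formulas of unrestricted size. Second, $k$ must grow with $n$. For fixed $k$ our construction does not reach formulas of superlinear size, so it says nothing against time $f(k)n^{(1-\varepsilon)k}$ with an arbitrary function $f$. Third, the entries have ${\rm poly}(k,\log n,L)$ bits, and we do not know whether entries of $O(\log n)$ bits suffice.

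\head{5. \quad CONCLUSION}

The cost of best subset selection is governed by the number of candidate subsets, and the previous reductions supporting this cost start from problems that now have faster algorithms. We have shown that least squares can test a nearly quadratic number of wide constraints while enlarging the search by only a subexponential factor. Consequently, replacing $\binom nk$ by $\binom nk^{1-\varepsilon}$ would give essentially the same saving for subquadratic CNF formulas of unbounded width and for sparse 0-1 programs. A constant saving follows even from very rough approximation, and even when the work is shared among many responsors. The case of fixed $k$ remains open.

\end{document}
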